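\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb R}
\newcommand{\pl}{\mathcal N}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\bench}{\OPT_{\mathsf{Bench}}}
\newcommand{\loo}{\mathsf{L}}
\newcommand{\es}{\emptyset}
\newcommand{\sse}{\subseteq}
\newcommand{\ve}{\varepsilon}

\title{Derandomizing Multidimensional Budget-Feasible Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{multidimensional budget-feasible mechanism design}, a buyer with budget $B$ buys
from $k$ players, each of whom owns several items and has a private cost for every bundle of
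them. Neogi, Pashkovich and Swamy introduced this problem together with a benchmark,
$\bench$, that discounts one player. Using one coin toss per player, they obtained
universally budget-feasible mechanisms with approximation ratio $145$ for XOS valuations and
$O(\log k)$ for subadditive valuations.

We determine how much randomness a constant ratio requires for monotone valuations, with no
restriction on running time. First, \emph{a single coin toss suffices}. For arbitrary
monotone costs, a lottery over two deterministic budget-feasible mechanisms has ratio $11$
for XOS valuations and $16$ for subadditive valuations. Second, \emph{this coin is necessary}.
The best deterministic ratio is exactly $k-1$, even for additive valuations and costs.
Third, \emph{the coin becomes unnecessary if the benchmark is slightly relaxed}. Against the
benchmark that discounts three players, we give a deterministic mechanism for arbitrary
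monotone costs with ratio $31$ for XOS valuations and $46$ for subadditive valuations. For
additive costs, discounting two players already permits a constant ratio, and the best
deterministic ratio against $\bench$ evaluated at budget $(1-\ve)B$ is
$\Theta(\min\{k,1/\ve\})$ for $0<\ve\le 1/4$.
\end{abstract}

\section{Introduction}\label{intro}

In budget-feasible mechanism design~\cite{Singer10}, a buyer has a valuation
$v:2^U\to\R_+$ over a finite set $U$ of items and may pay at most $B$ to the players who own
them. We study the multidimensional model of Neogi, Pashkovich and Swamy~\cite{NPS}. The items
are partitioned into public sets $G_1,\dots,G_k$. Player $i$ owns $G_i$ and has a private
monotone cost function $c_i:2^{G_i}\to\R_+$ with $c_i(\es)=0$. We write
$c(S)=\sum_i c_i(S\cap G_i)$. A deterministic mechanism is \emph{budget-feasible} if it is
truthful and individually rational and never pays more than $B$ in total. A distribution over
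such mechanisms is \emph{universally budget-feasible}.

It is shown in~\cite{NPS} that one dominant player rules out any constant approximation to
$\max\{v(S):c(S)\le B\}$. That paper therefore considers the benchmarks
\[
\bench(\ell;B)\ :=\ \max_{S:\,c(S)\le B}\ \ \min_{I\sse[k]:\,|I|\le\ell}\
v\Bigl(S-\bigcup_{i\in I}G_i\Bigr),
\]
chiefly $\bench:=\bench(1;B)$. Its main result, for XOS valuations and arbitrary costs, is a
universally budget-feasible $145$-approximation to $\bench$, together with a
$64$-approximation that is truthful and within budget in expectation. For subadditive
valuations the ratio is $O(\log k)$. All these mechanisms learn the scale of the optimum from a
random half of the players, whom they then discard. We ask whether this randomness is needed.

\subsection{Contributions and results}

Throughout, $v$ is normalized, monotone and subadditive. We set
\[
\gamma=1\ \text{ if $v$ is XOS},\qquad \gamma=2\ \text{ otherwise}.
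\]
Our first result replaces random sampling by one coin, and also lowers the ratios.

\begin{theorem}[One coin suffices]\label{thm-coin}
For arbitrary monotone costs, there is a lottery over two deterministic budget-feasible
mechanisms whose expected value is at least $\bench/(5\gamma+6)$. The ratio is thus $11$ for
XOS valuations and $16$ for subadditive valuations. With a fair coin, the ratios are $12$ and $20$.
\end{theorem}

The support size of this lottery is optimal.

\begin{theorem}[One coin is necessary]\label{thm-lb}
For every $k\ge2$, the best ratio of a deterministic budget-feasible mechanism with respect to
$\bench$ is exactly $k-1$. The lower bound holds for additive valuations and additive costs.
\end{theorem}

This obstacle disappears once the benchmark is slightly relaxed.

\begin{theorem}[Deterministic mechanisms]\label{thm-det}
There are deterministic budget-feasible mechanisms with the following approximation ratios.
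\begin{enumerate}[(a),nosep]
\item For arbitrary monotone costs: $15\gamma+16$ with respect to $\bench(3;B)$; and, for each
$\ve\in(0,1)$, $1+5(\gamma+1)/\ve$ with respect to $\bench(2;(1-\ve)B)$.
\item For additive costs: $18\gamma+41$ with respect to $\bench(2;B)$; and, for each
$\ve\in(0,\frac12]$, $40/\ve$ with respect to $\bench(1;(1-\ve)B)$.
\end{enumerate}
\end{theorem}

So for additive costs, a constant deterministic ratio against $\bench(\ell;B)$ is possible if
and only if $\ell\ge2$. The dependence on $\ve$ in part (b) is optimal up to a constant factor
(Remark~\ref{rem-tight}). Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|c|c|l}\hline
Mechanism type & Costs & Benchmark & XOS & Subadditive & Reference\\ \hline
Universal, random sampling & arbitrary & $\bench$ & $145$ & $O(\log k)$ & \cite{NPS}\\
In expectation, random sampling & arbitrary & $\bench$ & $64$ & -- & \cite{NPS}\\ \hline
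Universal, one coin & arbitrary & $\bench$ & $11$ & $16$ & Thm.~\ref{thm-coin}\\
Deterministic (tight) & arbitrary & $\bench$ & $k-1$ & $k-1$ & Thm.~\ref{thm-lb}\\
Deterministic & additive & $\bench(2;B)$ & $59$ & $77$ & Thm.~\ref{thm-det}\\
Deterministic & arbitrary & $\bench(3;B)$ & $31$ & $46$ & Thm.~\ref{thm-det}\\ \hline
\end{tabular}
\caption{Approximation ratios for monotone valuations.}\label{tab}
\end{table}

None of our mechanisms needs the no-overbidding assumption, which says that every single item
costs at most $B$. The results have three limitations. Our mechanisms solve optimization problems exactly,
as does the $145$-approximation of~\cite{NPS}, and we do not claim polynomial running time; the
$64$-approximation is polynomial given a demand oracle. We need $v$ to be monotone,
whereas~\cite{NPS} also admits non-monotone XOS valuations. Finally, for arbitrary costs we
leave open whether a constant deterministic ratio against $\bench(2;B)$ is possible.

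\subsection{Technical overview}

\paragraph{A market that needs no estimate of the optimum.}
Suppose that no player contributes value more than $\theta$. We run VCG with a concave
function of the value, which is linear up to $2\theta$ and logarithmic afterwards. We can
scale it so that each player is paid at most $\beta B$ and all players together at most
$3\beta B$, however large the optimum is. The value obtained is a constant fraction of the
optimum, up to an additive loss of $O(\theta)$.

\paragraph{Order statistics in place of sampling.}
Each player's prices use a value of $\theta$ that is an order statistic of the \emph{other}
players' best affordable bundles. All but two players then face the same market. The two
exceptions face different markets, and we set aside $2\beta B$ to pay them. The coin chooses
between this mechanism and a mechanism of~\cite{NPS} that recovers the additive loss.

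\paragraph{Removing the coin.}
Without a coin, a player's menu must contain both market prices and a fixed price for a large
bundle. A player whose large bundle is barely profitable may then block her rivals' fixed-price
offers, and yet sell only a small bundle herself. The lower bound exploits a conflict of this
kind. To get around it, we give the market a reserve. Whenever the market has too little
value, the reserve removes every profitable market option for all but one player. We then
allow two fixed-price sales, arranged so that anyone who blocks the exceptional player
guarantees a sale by another player.

\subsection{Related work}

The closest work is~\cite{NPS}, from which we take the model, the benchmarks and the mechanism
\textsc{2ndOpt}. That mechanism is deterministic and gives the upper bound in
Theorem~\ref{thm-lb}. We know of no earlier deterministic constant-factor guarantee in this
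model against $\bench(\ell;B)$ for any constant $\ell$.

When each player owns one item, randomizing between the best single item and a main mechanism
goes back to Singer~\cite{Singer10} and to Chen, Gravin and Lu~\cite{CGL}. The latter paper
removes the coin for submodular valuations by comparing that item with the optimum of the other
players, and our targets $T_i$ below are in the same spirit. Random sampling was used for XOS and
subadditive valuations by Bei et al.~\cite{BCGL}; see also~\cite{NPS24,NPS25}. Balkanski et
al.~\cite{BGGST} gave deterministic clock auctions. These mechanisms rely on each player having
a single private number. Derandomization of prior-free auctions for digital goods was studied
by Aggarwal et al.~\cite{AFGHIS}.

Two further ingredients are not claimed as new. One is the pairing of marginal-contribution
payments with a logarithmic potential, which we associate with the work on compensation design
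by Anagnostides et al.~\cite{Comp}. The other is the factor-$2$ approximation of a subadditive
function by a self-bounding one (Lemma~\ref{lem-proxy}). We recall both being used for
single-item players in a follow-up to~\cite{Comp}, for which we cannot give a verified
reference. We prove everything that we use.

\section{Preliminaries}\label{prelim}

We scale costs so that $B=1$. Let $\pl=[k]$. For $S\sse U$ and $A\sse\pl$, write
$S_i=S\cap G_i$ and $G(A)=\bigcup_{i\in A}G_i$. A valuation is \emph{subadditive} if
$v(S\cup T)\le v(S)+v(T)$ for all $S,T$. A monotone valuation is \emph{XOS} if it is a maximum
of nonnegative additive functions.

\paragraph{Benchmarks.}
For $s\in(0,1]$, $i\in\pl$ and $A\sse\pl$, define
\begin{align*}
\opt_i(s)&=\max\{v(X): X\sse G_i,\ c_i(X)\le s\},\\
\OPT_s(A)&=\max\{v(S): S\sse G(A),\ c(S)\le1,\ c_j(S_j)\le s\text{ for all }j\},\\
\loo_s&=\min_{i\in\pl}\OPT_s(\pl-i).
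\end{align*}
We prove our guarantees against the leave-one-out benchmarks $\loo_s$, which are at least as
demanding as those in Section~\ref{intro}.

\begin{claim}\label{cl-bench}
For every integer $\ell\ge1$ and every $\lambda\in(0,1]$, we have
$\bench(\ell;\lambda)\le\loo_{\lambda/\ell}$.
\end{claim}
\begin{proof}
Let $c(S)\le\lambda$ and $i\in\pl$. At most $\ell-1$ players $j$ have $c_j(S_j)>\lambda/\ell$.
Deleting their items and those of $i$ from $S$ leaves a set that is feasible for
$\OPT_{\lambda/\ell}(\pl-i)$.
\end{proof}

Adding players who own no items does not change $\loo_s$, so in Sections~\ref{sec-coin}
and~\ref{sec-det} we assume $k\ge3$. We write $(x,i)\succ(y,j)$ if $x>y$, or if $x=y$ and
$i>j$. The \emph{$s$-leader} of $A$ is the player $j\in A$ with the largest pair
$(\opt_j(s),j)$.

\paragraph{Menus.}
An \emph{option} for player $i$ is a pair $(X,p)$, meaning that she supplies $X\sse G_i$ and is
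paid $p$. Its \emph{utility} is $p-c_i(X)$. Each of our mechanisms gives player $i$ a finite
menu that depends only on the other reports $c_{-i}$. The menu always contains the \emph{null
option} $(\es,0)$, and all its other options have nonempty bundles. The mechanism assigns her
an \emph{optimal} option, that is, one of maximum utility under her report.

Any such mechanism is truthful, because a misreport can only select another option from the
same menu. This holds even if ties are broken using all the reports. The null option ensures
individual rationality, and a player who supplies nothing is paid nothing. So only the budget
and the value will need proof.

\paragraph{The mechanism \textsc{2ndOpt}.}
In this language, the mechanism of~\cite[Section 5.1]{NPS} offers player $i$ the option $(X,1)$
for each nonempty $X\sse G_i$ with $(v(X),i)\succ(\opt_j(1),j)$ for all $j\ne i$. Ties are
broken in favor of a sale. Only the $1$-leader of $\pl$ can have such an option of nonnegative
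utility, and she does have one unless all the values $\opt_j(1)$ are zero. This proves the
following.

\begin{lemma}[\cite{NPS}]\label{lem-2nd}
\textsc{2ndOpt} is deterministic and budget-feasible, and its value is at least the
second-largest of the numbers $\opt_j(1)$.
\end{lemma}

\section{Lower bounds for deterministic mechanisms}\label{sec-lb}

\begin{theorem}\label{thm-lbgen}
Let $\ve\ge0$, and let $m$ be an integer with $2\le m\le k$ and $(m+1)\ve<1$. There is an
additive valuation for which no deterministic budget-feasible mechanism has ratio less than
$m-1$ with respect to $\bench(1;1-\ve)$, even when all costs are additive.
\end{theorem}

\begin{proof}
Let $\delta=(1-\ve)/m$, so $\delta>\ve$. Let $\eta=(\delta-\ve)/2$, so $\eta>0$ and
$\ve+\eta<\delta$. Put $L=\lceil1/\eta\rceil+1$ and $M=2m^2$. Each player $i\le m$ owns items
$e_{i,0},\dots,e_{i,L}$ with $v(e_{i,j})=M^j$, and the other players own nothing. An item costs
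$2$ unless stated otherwise. By individual rationality and the budget, such items are never
bought. Suppose that some mechanism has ratio $\rho<m-1$.

First let every $e_{i,0}$ cost $\delta$. The benchmark is $m-1$, so some player $b$ supplies
exactly $\{e_{b,0}\}$ and is paid at least $\delta$.

Next change only the costs of $b$: let $e_{b,0}$ cost $0$ and let $e_{b,L}$ cost $1-\ve-\eta$.
Her previous report gives her utility at least $\delta$, while supplying $e_{b,L}$ gives her
at most $\ve+\eta<\delta$. By truthfulness, $e_{b,L}$ is not bought. The benchmark is still at
least $m-1>\rho$, so at least two items of value $1$ are bought. Hence some player $a\ne b$
supplies exactly $\{e_{a,0}\}$ and is paid at least $\delta$.

Finally change only the costs of $a$. For $j\in[L]$, her \emph{type $j$} gives cost $0$ to
$e_{a,0},\dots,e_{a,j-1}$ and cost $\eta$ to $e_{a,j}$. Let $u_j$ be her utility when she has
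and reports type $j$. Her previous report shows that $u_j\ge\delta$. So she is paid at least
$\delta$, and $b$ is paid at most $1-\delta<1-\ve-\eta$. Again $e_{b,L}$ is not bought.

The set $\{e_{a,j},e_{b,L}\}$ costs $1-\ve$, so the benchmark under type $j$ is at least $M^j$.
If $e_{a,j}$ were not bought, the value would be at most
\[
m+\sum_{r=1}^{j-1}M^r\ \le\ (m+2)M^{j-1}\ \le\ \frac{M^j}{m-1}\ <\ \frac{M^j}{\rho}.
\]
So under type $j$, player $a$ supplies a bundle of cost exactly $\eta$ and is paid $u_j+\eta$.
That bundle is free for type $j+1$, so truthfulness gives $u_{j+1}\ge u_j+\eta$ for $j<L$.
Thus $u_L\ge\delta+(L-1)\eta>1$, which contradicts the budget.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lb}]
For the lower bound, take $\ve=0$ and $m=k$ in Theorem~\ref{thm-lbgen}. For the upper bound,
let $a$ be the $1$-leader of $\pl$. Then
$\bench\le\OPT_1(\pl-a)\le\sum_{j\ne a}\opt_j(1)$. By Lemma~\ref{lem-2nd}, this is at most
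$k-1$ times the value of \textsc{2ndOpt}.
\end{proof}

\begin{remark}\label{rem-tight}
For $0<\ve\le\frac14$ and $k\ge2$, we may take $m=\min\{k,\lceil1/\ve\rceil-2\}$. Together with
Theorems~\ref{thm-lb} and~\ref{thm-det}(b), this places the best deterministic ratio against
$\bench(1;1-\ve)$ for additive costs between $\min\{k-1,\lceil1/\ve\rceil-3\}$ and
$\min\{k-1,40/\ve\}$.
\end{remark}

\section{XOS and subadditive valuations with one coin}\label{sec-coin}

Sections~\ref{sec-props} and~\ref{sec-market} develop the market that all our mechanisms use.
Section~\ref{sec-lottery} proves Theorem~\ref{thm-coin}.

\subsection{Properties of the valuation and the potential}\label{sec-props}

\begin{lemma}\label{lem-proxy}
There is a function $g:2^U\to\R_+$, independent of the costs, such that for all $S\sse U$:
\begin{enumerate}[(a),nosep]
\item $v(S)\le g(S)\le\gamma v(S)$;
\item $0\le g(S)-g(S-G_i)\le v(S_i)$ for every player $i$;
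\item $\sum_i\bigl(g(S)-g(S-G_i)\bigr)\le g(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v$ is XOS, take $g=v$. Parts (a) and (b) are immediate. For (c), let $w\le v$ be additive
with $w(S)=v(S)$. Then $v(S)-v(S-G_i)\le w(S_i)$, and we sum over $i$.

Otherwise, let $J_p$ contain each player independently with probability $p$, and set
\[
F_S(p)=\mathbb E\bigl[v(S\cap G(J_p))\bigr],\qquad g(S)=2\int_0^1F_S(p)\,dp.
\]
Monotonicity gives $F_S(p)\le v(S)$, and subadditivity gives $F_S(p)+F_S(1-p)\ge v(S)$. These
imply (a). Let
\[
D_i(p)=\mathbb E\bigl[v(S\cap G(J_p+i))-v(S\cap G(J_p-i))\bigr]\in[0,v(S_i)].
\]
Then $F_S(p)-F_{S-G_i}(p)=pD_i(p)$, and integrating gives (b). The expectation defining $F_S$
is multilinear in the players' inclusion probabilities, so $F_S'(p)=\sum_iD_i(p)$. Integrating
by parts, the sum in (c) equals $2\int_0^1pF_S'(p)\,dp=2v(S)-g(S)\le g(S)$.
\end{proof}

We measure value through the function
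\[
h(x)=\int_0^x\min\Bigl\{1,\frac3{1+t}\Bigr\}\,dt .
\]
It is an increasing bijection of $\R_+$, and $h(x)=x$ for $x\le2$.

\begin{claim}\label{cl-h}
(a) If $x>0$ and $0\le d\le\min\{1,x\}$, then $h(x)-h(x-d)\le\min\{d,3d/x\}$.

\noindent(b) If $x\ge0$ and $3x+1\le z\le3x+2$, then $h(z)-h(x)\ge z/(x+1)$.
\end{claim}

\begin{proof}
Part (a) holds because $1+t\ge x$ for $t\in[x-d,x]$.

For (b), we have $h'(z)\ge1/(x+1)$ whenever $z\le3x+2$, so it suffices to treat $z=3x+1$. Write
$h'=3/q$, where $q(t)=\max\{3,1+t\}$. Since $q$ is convex, its average on $[x,z]$ is at most
$(q(x)+q(z))/2$. By Jensen's inequality,
\[
h(z)-h(x)\ \ge\ \frac{6(2x+1)}{q(x)+q(z)}.
\]
The denominator is one of $6$, $3x+5$ and $4x+3$. Multiplying these by $3x+1$ gives $18x+6$,
$9x^2+18x+5$ and $12x^2+13x+3$. Each is at most $12x^2+18x+6=6(2x+1)(x+1)$.
\end{proof}

\subsection{Capped markets}\label{sec-market}

Fix a \emph{price bound} $\beta\in(0,\frac13]$ and a \emph{reserve} $R\ge0$. A \emph{market} is
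a pair $(A,\theta)$ with $A\sse\pl$ and $\theta\ge0$. Call a set $S$ \emph{admissible} if
$v(S_i)\le\theta$ for all $i$. Define
\[
\Phi(S)=\beta\,h\bigl(g(S)/\theta\bigr),\qquad
W(A')=\max\{\Phi(S)-c(S): S\sse G(A')\text{ admissible}\}\quad(A'\sse A),
\]
where $\Phi\equiv0$ if $\theta=0$. The empty set shows that $W(A')\ge0$. The \emph{solution}
$S^*$ of the market is a set attaining $W(A)$, chosen by a fixed rule. The \emph{level} of the
market is the number $x^*\ge0$ with $\beta h(x^*)=W(A)$.

The \emph{market options} of a player $i\in A$ are the pairs $(X,p_i(X))$, where $X\sse G_i$ is
nonempty, $v(X)\le\theta$, and
\begin{equation}\label{eq-price}
p_i(X)=\max_{\substack{T\sse G(A-i)\\ T\text{ admissible}}}\bigl(\Phi(T\cup X)-c(T)\bigr)
\ -\ \max\{W(A-i),R\}.
\end{equation}
These are VCG prices with a reserve. Given $(A,\theta)$, they do not depend on $c_i$. Her
\emph{canonical option} is $(S^*_i,p_i(S^*_i))$ if $W(A)\ge R$ and $S^*_i\ne\es$, and is the
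null option otherwise.

\begin{lemma}\label{lem-prices}
In every market:
\begin{enumerate}[(a),nosep]
\item each market option has price at most $\beta$;
\item if $W(A)<R$, then each market option has negative utility;
\item each player's canonical option has maximum utility among her market options and the null
option;
\item the prices of the canonical options are nonnegative and sum to at most $3\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible $S$, Lemma~\ref{lem-proxy}(b),(c) and Claim~\ref{cl-h}(a) give
\begin{equation}\label{eq-marg}
0\le\Phi(S)-\Phi(S-G_i)\le\beta,\qquad \sum_i\bigl(\Phi(S)-\Phi(S-G_i)\bigr)\le3\beta.
\end{equation}
(If $\theta=0$ or $g(S)=0$, all these differences vanish.) So the first maximum
in~\eqref{eq-price} is at most $\beta+W(A-i)$, which proves (a).

The utility of $(X,p_i(X))$ equals the maximum of $\Phi(S)-c(S)$ over admissible $S\sse G(A)$
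with $S_i=X$, minus $\max\{W(A-i),R\}$. It is therefore at most
\[
u_i:=W(A)-\max\{W(A-i),R\},
\]
with equality if $X=S^*_i$. This proves (b), and also (c) and (d) when $W(A)<R$.

Suppose that $W(A)\ge R$. Then $u_i\ge0$. If $S^*_i=\es$, then $W(A-i)=W(A)$, so $u_i=0$. In
all cases the canonical option has utility $u_i$. This proves (c) and shows that its price is
nonnegative. Since $W(A-i)\ge\Phi(S^*-G_i)-c(S^*-G_i)$, this price is
\[
u_i+c_i(S^*_i)\ \le\ \Phi(S^*)-\Phi(S^*-G_i).
\]
Now (d) follows from~\eqref{eq-marg}.
\end{proof}

\begin{lemma}\label{lem-level}
In every market, $x^*\theta\le\gamma v(S^*)$. Moreover, every admissible $O\sse G(A)$ with
$c(O)\le1$ satisfies $v(O)\le(x^*+1)\theta/\beta$.
\end{lemma}

\begin{proof}
If $\theta=0$, then admissible sets have value $0$ and there is nothing to prove. Let
$\theta>0$. From $\Phi(S^*)\ge W(A)$ we get $x^*\theta\le g(S^*)\le\gamma v(S^*)$.

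Suppose for a contradiction that $g(O)>(x^*+1)\theta/\beta$. Starting from $T=O$, we delete one
player's bundle at a time until $T$ is empty, maintaining
\begin{equation}\label{eq-density}
c(T)\le g(T)/g(O).
\end{equation}
This holds initially. If $c(T)=0$, any deletion preserves it. Otherwise, by
Lemma~\ref{lem-proxy}(c) and averaging, some player $i$ with $c_i(T_i)>0$ satisfies
$g(T)-g(T-G_i)\le g(T)\,c_i(T_i)/c(T)$. For this player,
\[
g(T-G_i)\ \ge\ \frac{g(T)}{c(T)}\,c(T-G_i)\ \ge\ g(O)\,c(T-G_i),
\]
so deleting her bundle preserves~\eqref{eq-density}.

The quantity $z=g(T)/\theta$ starts above $3x^*+3$, because $\beta\le\frac13$. It falls by at
most $1$ in each step and ends at $0$. So some $T$ in the sequence has $3x^*+1\le z\le3x^*+2$.
This set is admissible, and~\eqref{eq-density} gives $c(T)<\beta z/(x^*+1)$. By
Claim~\ref{cl-h}(b),
\[
W(A)\ \ge\ \beta h(z)-c(T)\ >\ \beta\Bigl(h(z)-\frac z{x^*+1}\Bigr)\ \ge\ \beta h(x^*)\ =\ W(A),
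\]
a contradiction. Hence $v(O)\le g(O)\le(x^*+1)\theta/\beta$.
\end{proof}

\subsection{A lottery over two deterministic mechanisms}\label{sec-lottery}

\begin{mechanism}[\textsc{Market}]\label{mech-market}
Set $\beta=\frac15$ and $R=0$.
\begin{enumerate}[1.,nosep]
\item For each player $i$, let $a(i)$ be the $1$-leader of $\pl-i$, and let $b(i)$ be the
$1$-leader of $\pl-i-a(i)$. The menu of $i$ consists of the null option and her market options
in $\bigl(\pl-a(i)-b(i),\ \opt_{b(i)}(1)\bigr)$.
\item Let $a$ be the $1$-leader of $\pl$, let $b$ be the $1$-leader of $\pl-a$, and let
$\theta=\opt_b(1)$. Assign to each $i\notin\{a,b\}$ her canonical option in the market
$(\pl-a-b,\theta)$. Assign to each of $a$ and $b$ an optimal option from her menu.
\end{enumerate}
\end{mechanism}

\begin{proof}[Proof of Theorem~\ref{thm-coin}]
The menu of player $i$ in \textsc{Market} depends only on $c_{-i}$. For $i\notin\{a,b\}$ we have
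$a(i)=a$ and $b(i)=b$, so her assigned option is optimal by Lemma~\ref{lem-prices}(c). By
Lemma~\ref{lem-prices}(a),(d), these players receive at most $3\beta$ in total, and $a$ and $b$
receive at most $\beta$ each. So \textsc{Market} is budget-feasible.

Let $V_1$ and $V_2$ be the values obtained by \textsc{Market} and \textsc{2ndOpt}. Let $S^*$ and
$x^*$ be the solution and level of $(\pl-a-b,\theta)$. Since $R=0$, \textsc{Market} buys all of
$S^*$, so $V_1\ge v(S^*)$. Lemma~\ref{lem-2nd} gives $V_2\ge\theta$. Every subset of
$G(\pl-a-b)$ of cost at most $1$ is admissible. Therefore Claim~\ref{cl-bench} and
Lemma~\ref{lem-level} give
\[
\bench\le\loo_1\le\OPT_1(\pl-a)\le\theta+\OPT_1(\pl-a-b)\le\theta+5(x^*+1)\theta
\le5\gamma V_1+6V_2.
\]
Run \textsc{Market} with probability $5\gamma/(5\gamma+6)$, and \textsc{2ndOpt} otherwise. The
expected value is at least $\loo_1/(5\gamma+6)$. With a fair coin it is at least
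$\loo_1/(2\max\{5\gamma,6\})$.
\end{proof}

\section{Dropping the coin}\label{sec-det}

\subsection{Deterministic mechanism for general cost functions}

The next mechanism has parameters $\sigma\in(0,\frac12)$ and $\beta\in(0,\frac13]$. It also
takes a \emph{target} $T_i\ge0$ for each player $i$, which may depend only on $c_{-i}$.

\begin{mechanism}[\textsc{Det}]\label{mech-det}
Set $\tau=\sigma+\beta$ and $R=\beta\gamma$.
\begin{enumerate}[1.,nosep]
\item For each player $i$, let $a(i)$ be the $\sigma$-leader of $\pl-i$. The menu of $i$
consists of the null option, her market options in
$\bigl(\pl-a(i),\ \opt_{a(i)}(\sigma)\bigr)$, and the \emph{fixed-price options} $(X,\tau)$ for
all nonempty $X\sse G_i$ such that
\[
v(X)\ge T_i\qquad\text{and}\qquad (v(X),i)\succ(\opt_j(\tau),j)\ \text{ for all }j\in\pl-i-a(i).
\]
\item Let $a$ be the $\sigma$-leader of $\pl$, and let $\theta=\opt_a(\sigma)$. If a player has
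an optimal option that is a fixed-price option, assign it to her. Otherwise, assign to $a$ any
optimal option, and assign to $i\ne a$ her canonical option in the market $(\pl-a,\theta)$.
\end{enumerate}
\end{mechanism}

Write $\rho_0=1+(\gamma+1)/\beta$, and let $f$ be the $\tau$-leader of $\pl-a$.

\begin{theorem}\label{thm-gen}
Let $\sigma\in(0,\frac12)$. With $\beta=(1-2\sigma)/5$ and $T_i=\OPT_\sigma(\pl-i)/\rho_0$,
\textsc{Det} is budget-feasible for arbitrary monotone costs. It obtains value at least
$\loo_\sigma/\rho_0$, where $\rho_0=1+5(\gamma+1)/(1-2\sigma)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-detpay} below, the mechanism is truthful and individually rational, and pays
at most $2\tau+3\beta=2\sigma+5\beta=1$. For the number $V$ of Lemma~\ref{lem-detval}, we have
$T_i\le\OPT_\sigma(\pl)/\rho_0\le V$ for all $i$. So the value is at least
$\min_iT_i=\loo_\sigma/\rho_0$.
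\end{proof}

Theorem~\ref{thm-det}(a) follows from Claim~\ref{cl-bench} on taking $\sigma=\frac13$ and
$\sigma=\frac{1-\ve}2$. The two lemmas hold for every choice of parameters and targets.

\begin{lemma}\label{lem-detpay}
\textsc{Det} assigns an optimal option to every player, and every price on its menus is at most
$\tau$. Only $a$ and $f$ can have a fixed-price option of nonnegative utility. The total payment
is at most $2\tau+3\beta$.
\end{lemma}

\begin{proof}
Every $i\ne a$ has $a(i)=a$. So the first sentence follows from Lemma~\ref{lem-prices}(a),(c).

Suppose that $i\ne a$ has a fixed-price option $(X,\tau)$ with $c_i(X)\le\tau$. Then
$\opt_i(\tau)\ge v(X)$, so $(\opt_i(\tau),i)\succ(\opt_j(\tau),j)$ for all $j\in\pl-a-i$. Hence
$i=f$.

Players $a$ and $f$ are paid at most $\tau$ each. All other players receive their canonical
options, whose prices total at most $3\beta$ by Lemma~\ref{lem-prices}(d).
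\end{proof}

\begin{lemma}\label{lem-detval}
There is a number $V\ge\theta$, independent of the targets, such that
$\OPT_\sigma(\pl)\le\rho_0V$ and the following holds. If $T_i\le V$ for all $i$, then
\textsc{Det} obtains value at least $\min_iT_i$.
\end{lemma}

\begin{proof}
If $\theta=0$, then $\OPT_\sigma(\pl)=0$ and we take $V=0$. Let $\theta>0$, and let $S^*$ and
$x^*$ be the solution and level of $(\pl-a,\theta)$. Every set that is feasible for
$\OPT_\sigma(\pl-a)$ is admissible. So Lemma~\ref{lem-level} gives
\begin{equation}\label{eq-opt}
\OPT_\sigma(\pl)\ \le\ \theta+\OPT_\sigma(\pl-a)\ \le\ \theta+(x^*+1)\theta/\beta .
\end{equation}
Since $h(\gamma)=\gamma$, we have $W(\pl-a)\ge R$ exactly when $x^*\ge\gamma$. Note also that
if any player is assigned a fixed-price option, then the value is at least $\min_iT_i$.

\smallskip\noindent\emph{Case 1: $x^*\ge\gamma$.} Take $V=v(S^*)$. Lemma~\ref{lem-level} gives
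$x^*\theta\le\gamma V$, and hence $\theta\le V$. By~\eqref{eq-opt},
$\OPT_\sigma(\pl)\le\rho_0V$. If nobody is assigned a fixed-price option, then all of $S^*$ is
bought, and the value is at least $V\ge\min_iT_i$.

\smallskip\noindent\emph{Case 2: $x^*<\gamma$.} Take $V=\theta$. Again~\eqref{eq-opt} gives
$\OPT_\sigma(\pl)\le\rho_0V$. Assuming $T_i\le\theta$ for all $i$, we show that someone is
assigned a fixed-price option.

Suppose first that $\opt_f(\tau)\ge\theta$, and let $X\sse G_f$ attain $\opt_f(\tau)$. Then $X$
is nonempty and $v(X)\ge T_f$. Since $a(f)=a$ and $f$ is the $\tau$-leader of $\pl-a$, the
option $(X,\tau)$ is on her menu. Its utility is nonnegative. By Lemma~\ref{lem-prices}(b), all
her market options have negative utility. So some fixed-price option is optimal for $f$.

Suppose instead that $\opt_f(\tau)<\theta$, and let $X\sse G_a$ attain $\opt_a(\sigma)=\theta$.
Then $v(X)\ge T_a$, and $v(X)>\opt_j(\tau)$ for all $j\ne a$. So $(X,\tau)$ is on the menu of
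$a$. Its utility is at least $\tau-\sigma=\beta$. By Lemma~\ref{lem-prices}(a), no market
option gives her more. So some fixed-price option is optimal for $a$.
\end{proof}

\subsection{Additive costs: a stronger benchmark}

Theorem~\ref{thm-gen} needs $\sigma<\frac12$ because two players may each be paid more than
$\sigma$. With additive costs, we can also buy one expensive item as an addition to whatever
its owner supplies in \textsc{Det}.

\begin{mechanism}[\textsc{Det-Additive}]\label{mech-add}
Given $\ve\in(0,\frac12]$, set
\[
s=1-\ve,\quad \sigma=\frac\ve6,\quad \beta=\frac\ve9,\quad m=\Bigl\lceil\frac1\sigma\Bigr\rceil-1,
\quad \rho=\rho_0+2m,\quad T_i=\frac{\OPT_s(\pl-i)}\rho .
\]
\begin{enumerate}[1.,nosep]
\item Let $w_j$ be the largest value of an item of $G_j$ that costs at most $s$, or $0$ if there
is none. Call $e\in G_i$ a \emph{premium item} if $v(e)\ge T_i$ and $(v(e),i)\succ(w_j,j)$ for
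all $j\ne i$.
\item The menu of $i$ contains her menu in \textsc{Det}. For each option $(X,p)$ of that menu,
including the null option, and each premium item $e\in G_i-X$, it also contains the
\emph{extended option} $(X+e,\,p+s)$.
\item Call a player \emph{active} if she owns a premium item of cost at most $s$. Assign to an
active player an extended option of maximum utility. Assign to every other player the option
that she receives in \textsc{Det}.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm-add}
For additive costs and $\ve\in(0,\frac12]$, \textsc{Det-Additive} is budget-feasible and obtains
value at least $\loo_{1-\ve}/\rho$. We have $\rho\le40/\ve$, and $\rho=18\gamma+41$ when
$\ve=\frac12$.
\end{theorem}

\begin{proof}
The bounds on $\rho$ follow from $\rho=1+9(\gamma+1)/\ve+2m$, where $m<6/\ve$, and $m=11$ when
$\ve=\frac12$.

\smallskip\noindent\emph{Truthfulness.} The menu of $i$ depends only on $c_{-i}$, so we check
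that the assigned options are optimal. By additivity, extending an option by $e$ changes its
utility by $s-c(e)$. For an inactive player this change is negative, so her option in
\textsc{Det} remains optimal.

Now let $e$ be a premium item of cost at most $s$, and let $(X,p)$ be on its owner's menu in
\textsc{Det}. If $e\notin X$, then $(X+e,p+s)$ is at least as good as $(X,p)$. If $e\in X$, then
$(\{e\},s)$ is at least as good, because $p\le\tau\le s$. So an active player has an extended
option that is optimal.

\smallskip\noindent\emph{Budget.} Only the player $r$ with the largest pair $(w_r,r)$ can be
active. If she is inactive, then the outcome is that of \textsc{Det}, which pays at most
$2\tau+3\beta\le\ve$.

If she is active, let $(X+e,p+s)$ be her assigned option. The underlying option $(X,p)$ has
nonnegative utility, since otherwise $(\{e\},s)$ would be better. By Lemma~\ref{lem-detpay} we
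have $p\le\tau$. If $r\notin\{a,f\}$, then $(X,p)$ is not a fixed-price option, and so
$p\le\beta$. Thus, apart from the one payment of $s$, players $a$ and $f$ receive at most $\tau$
each, player $r$ receives at most $\beta$ if she is neither of them, and all remaining players
receive at most $3\beta$ together. The total is at most
\[
s+2\tau+4\beta=s+2\sigma+6\beta=1 .
\]

\smallskip\noindent\emph{Value.} If $r$ is active, then a premium item is bought, and the value
is at least $T_r\ge\loo_s/\rho$. Suppose that she is inactive, and let $Z=\OPT_s(\pl)$. Either
$w_r=0$, or the item attaining $w_r$ is not premium, which means that $w_r<T_r$. In both cases
$w_r\le Z/\rho$.

Let $O$ attain $Z$. For each player $i$, lay out the items of $O_i$ as consecutive subintervals
of $[0,c_i(O_i)]$, with lengths equal to their costs. Cut this interval at every positive
multiple of $\sigma$ that is less than $c_i(O_i)$. Since $c(O)\le1$, there are fewer than
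$1/\sigma$ cuts over all players, and hence at most $m$.

Remove the items that have a cut in their interior. There are at most $m$ of them. Each costs at
most $s$, and so has value at most $w_r$. Assign every remaining item to one of the resulting
segments that contains it. The items in a segment cost at most $\sigma$ in total. So the players'
first segments together form a set that is feasible for $\OPT_\sigma(\pl)$. There are at most $m$
other segments, each of value at most $\theta$. With $V$ as in Lemma~\ref{lem-detval},
subadditivity gives
\[
Z\ \le\ \OPT_\sigma(\pl)+m\theta+mw_r\ \le\ (\rho_0+m)V+mZ/\rho .
\]
Since $\rho-m=\rho_0+m$, this says that $Z\le\rho V$. Hence $T_i\le Z/\rho\le V$ for all $i$.
The outcome is that of \textsc{Det}, so by Lemma~\ref{lem-detval} its value is at least
$\min_iT_i=\loo_s/\rho$.
\end{proof}

Claim~\ref{cl-bench} gives $\bench(2;1)\le\loo_{1/2}$ and $\bench(1;1-\ve)\le\loo_{1-\ve}$. So
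Theorem~\ref{thm-add} implies Theorem~\ref{thm-det}(b).

\begin{thebibliography}{9}

\bibitem{AFGHIS}
G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan.
Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem{Comp}
I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme, Y.~Teng, G.~Velegkas, and
W.~Zheng. Compensation design. arXiv:2607.14438, 2026.

\bibitem{BGGST}
E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan.
Deterministic budget-feasible clock auctions. \emph{Operations Research}, 73(6):2972--2985, 2025.

\bibitem{BCGL}
X.~Bei, N.~Chen, N.~Gravin, and P.~Lu.
Worst-case mechanism design via Bayesian analysis. \emph{SIAM J. Comput.}, 46(4):1428--1448, 2017.

\bibitem{CGL}
N.~Chen, N.~Gravin, and P.~Lu.
On the approximability of budget feasible mechanisms. In \emph{SODA}, 2011.

\bibitem{NPS24}
R.~Neogi, K.~Pashkovich, and C.~Swamy.
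Budget-feasible mechanism design: simpler, better mechanisms and general payment constraints.
In \emph{ITCS}, pages 84:1--84:22, 2024.

\bibitem{NPS25}
R.~Neogi, K.~Pashkovich, and C.~Swamy.
An $O(\log\log n)$-approximate budget feasible mechanism for subadditive valuations.
In \emph{EC}, 2025. arXiv:2506.04665.

\bibitem{NPS}
R.~Neogi, K.~Pashkovich, and C.~Swamy.
Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

\bibitem{Singer10}
Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, 2010.

\end{thebibliography}

\end{document}
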